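# The Price of Sparsity in Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparsity-constrained optimal transport (OT) asks for a cheap transportation plan with at most $k$ nonzeros per column. For general marginals, even feasibility is NP-hard, and the usual convex relaxation need not produce a sparse plan. We show that for Wasserstein costs in fixed dimension, a constant number of extra nonzeros removes this difficulty. For arbitrary marginals, we compute in polynomial time a plan with exact marginals, at most $k+s$ nonzeros per column, and cost within a factor $1+\varepsilon$ of the best $k$-sparse plan. The slack $s$ does not depend on $k$, the number of points, their weights or their spread. For the cost $\|x-y\|^p$ in $\mathbb R^d$ with $p\in\{1,2\}$, we also determine how much sparsity costs. Between uniform distributions on $m$ and $n$ points, allowing $\lceil m/n\rceil+s$ nonzeros per column multiplies the OT cost by $1+\Theta(s^{-p/(d-1)})$ in the worst case. The method extends to general metrics and, with a multiplicative increase in $k$, to quadratic regularization.

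## 1 Introduction

Optimal transport is used in machine learning both to compare distributions and to match their points. In the second role, the support of the plan matters. An expert in a mixture of experts, or a supplier in a logistics network, can serve only a limited number of partners, however little mass each one involves.

Liu, Puigcerver and Blondel (2023) modeled this requirement by allowing at most $k$ nonzeros in each column of the plan. Their dual method gives a tractable lower bound. When the optimal dual scores contain ties, however, the recovered plan can violate either the marginals or the cardinality constraints, and the quality of the bound is not controlled.

This leaves two basic questions. How much does sparsity increase the cost of transport? Can a nearly optimal sparse plan with exact marginals be computed? For uniform distributions on equally many points, Birkhoff's theorem answers both, since some optimal plan is a permutation. But already between $m$ and $m+1$ equally weighted points in the plane, every optimal plan can have a completely dense column.

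In this paper, we answer both questions for geometric costs, up to an additive constant in $k$. Our main result is a rounding theorem: any plan can be modified, at small relative cost and with its marginals unchanged, so that each column has only a constant more nonzeros than its fractional number of sources. The paper is organized as follows.

- We discuss related work in §2. In §3, we set up the problem and show why slack and geometry are both needed.
- We give the rounding theorem for metric costs in §4, together with a version for quadratic regularization.
- We find the sharp trade-off for Euclidean costs in §5, and deduce a bound on the duality gap of Liu et al.

Table 1 summarizes the guarantees. Proofs are in Appendix A.

| Objective | Marginals | Factor | Nonzeros per column |
|---|---|---|---|
| $\lVert x-y\rVert^p$ in $\mathbb R^d$, $p\in\{1,2\}$ | uniform sources | $1+\varepsilon$ | $k+O_d(\varepsilon^{-(d-1)/p})$ |
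| same | arbitrary | $1+\varepsilon$ | $k+\tilde O_d(\varepsilon^{-(d-1)/p})$ |
| $\rho^p$, doubling dimension $D$ | arbitrary | $1+\varepsilon$ | $k+(2/\varepsilon)^{O_p(D)}$ |
| $\rho^p$, any metric | arbitrary | $O_p(1+\log m/\log s)$ | $k+s$ |
| $\rho^p$ with quadratic regularization | arbitrary | $1+\varepsilon$ | $O(k/\varepsilon)+(2D/\varepsilon)^{O_p(D)}$ |

*Table 1: Guarantees relative to the best $k$-sparse plan. Both marginals are exact in every case.*

**Notation and metric tools.** Sources $x_1,\dots,x_m$ and targets $y_1,\dots,y_n$ carry positive probability vectors $a$ and $b$. The set of plans with these marginals is $\mathcal U(a,b)$. Column $j$ of a plan $T$ is $t_j$, its number of nonzeros is $\|t_j\|_0$, and $\|T\|$ is the Frobenius norm. A plan is *$k$-sparse* if $\|t_j\|_0\le k$ for all $j$.

Unless stated otherwise, $C_{ij}=\rho(x_i,y_j)^p$ for a metric $\rho$ and some $p\ge1$. The sources have *doubling dimension* at most $D\ge 1$ if, within the set of sources, every ball is covered by $2^D$ balls of half the radius. One can always take $D=O(\log 2m)$, and in $\mathbb R^d$ one can take $D=O(d)$. Throughout, $\varepsilon\in(0,1]$. Running times count arithmetic operations and calls to a linear programming solver.

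## 2 Related work

**Sparsity-constrained transport.** Liu et al. (2023) introduced the problem and identified their relaxation with squared $k$-support norm regularization. Manupriya et al. (2024) replace the marginal constraints by penalties. They obtain greedy approximation guarantees for the resulting weakly submodular maximization problem. Our guarantees concern the cost itself and keep the marginals exact.

**Sparsity of optimal plans.** A vertex of $\mathcal U(a,b)$ has at most $m+n-1$ nonzeros, which controls only the average column. For uniform marginals, Hosseini and Steinerberger (2022) obtain an optimal plan with at most $m/\gcd(m,n)$ nonzeros per column. This says nothing for coprime sizes. Johnson and Steinerberger (2023) ask, in transposed notation, whether optimal plans always have only slightly more than $\lceil m/n\rceil$ nonzeros per column. We show in §5 that this fails for exact optimizers and holds for near-optimal plans in fixed dimension.

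**Rounding with degree constraints.** Our guarantee resembles that of Singh and Lau (2007) for bounded-degree spanning trees. Rounding methods for assignments (Lenstra et al., 1990; Shmoys and Tardos, 1993) and degree-constrained flows (Donovan et al., 2007) let the mass at a node increase, which exact marginals forbid. From the assignment literature we borrow the orientation of a vertex solution and the idea of sorting by size. Our elementary move resembles pivotal sampling (Deville and Tillé, 1998), with an added exchange that restores the row sums. We also use priority search trees (McCreight, 1985), in the spirit of degree reduction for spanners (Arya et al., 1995), and the projection argument of Dudley (1974).

## 3 Optimal transport with cardinality constraints

**Formulation.** Let $W$ be the minimum of $\langle T,C\rangle$ over $\mathcal U(a,b)$. For $\gamma\ge0$, define
$$
P_{k,\gamma}:=\min\Big\{\langle T,C\rangle+\frac\gamma2\|T\|^2:\ T\in\mathcal U(a,b)\text{ is $k$-sparse}\Big\},
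$$
with value $+\infty$ if there is no such plan. We write $P_k:=P_{k,0}$.

**Relaxations.** For $\gamma>0$, the dual and semi-dual of Liu et al. (2023, Proposition 3) both have value
$$
S_{k,\gamma}=\min_{T\in\mathcal U(a,b)}\langle T,C\rangle+\gamma\sum_j\Psi(t_j).
$$
Here $\Psi(t)$ is the infimum of $\frac12\sum_i t_i^2/\lambda_i$ over $\lambda\in(0,1]^m$ with $\sum_i\lambda_i=k$. As $\gamma\to0$, this bound tends to $W$ and loses all dependence on $k$.

We work with the **load** of a column,
$$
\ell_j(T):=\sum_i\frac{t_{ij}}{a_i}\ \le\ \|t_j\|_0,
$$
which counts each source by the fraction of its mass that it sends to $y_j$. The linear program
$$
L_k:=\min\{\langle T,C\rangle:\ T\in\mathcal U(a,b),\ \ell_j(T)\le k\ \ \forall j\}\tag{1}
$$
satisfies $W\le L_k\le P_k$. When both marginals are uniform, every plan has $\ell_j(T)=m/n$.

**Computation.** The next proposition limits what an efficient algorithm can achieve (see Appendix A.7).

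> **Proposition 1 (Hardness).** Deciding whether a $k$-sparse plan exists is NP-hard. Moreover, there is $\delta_0>0$ for which the following tasks are NP-hard, even when $(1+\delta_0)k$ nonzeros per column are allowed:
>
> (a) finding a plan of cost at most $(1+\delta_0)P_k$, for general metrics and $p=1$;
>
> (b) finding a plan of cost within any finite factor of $P_k$, for general nonnegative cost matrices.

Some slack in $k$ is therefore unavoidable, and constant slack cannot give an approximation scheme without geometric assumptions.

## 4 Sparse rounding with metric costs

**Rounding theorem.** In bounded doubling dimension, the load determines the achievable sparsity up to an additive constant. The proof is in Appendix A.3.

> **Proposition 2 (Rounding for metric costs).** Let $a,b$ be arbitrary and let $T\in\mathcal U(a,b)$. For either guarantee below, one can compute in polynomial time a plan $T'\in\mathcal U(a,b)$ that satisfies it for all $j$.
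>
> (a) $\langle T',C\rangle\le(1+\varepsilon)\langle T,C\rangle$ and $\|t'_j\|_0\le\ell_j(T)+(2/\varepsilon)^{O_p(D)}$.
>
> (b) $\langle T',C\rangle\le O_p(1+D/\log s)\,\langle T,C\rangle$ and $\|t'_j\|_0\le\ell_j(T)+s$, for any given $s$ larger than a constant depending only on $p$.

**Summary: proposed method.** We solve (1) and round its solution. By part (a), the result has cost at most $(1+\varepsilon)P_k$ and at most $k+(2/\varepsilon)^{O_p(D)}$ nonzeros per column.

The rounding first divides the plan into independent *stars*. Each star consists of rows that share one column, its *hub*. Within a star, rows trade their mass at the hub for mass in other columns until few hub entries are partially filled. The difficulty is to do this without fragmenting the other columns, while distances and weights range over arbitrarily many scales.

**Quadratic regularization.** The same procedure handles the regularized problem at every strength $\gamma$, with a multiplicative increase in $k$. The proof is in Appendix A.4.

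> **Proposition 3 (Regularized problem).** Let $a,b$ be arbitrary, let $\gamma\ge0$, and suppose $P_{k,\gamma}<\infty$. In time polynomial in the input size and $1/\varepsilon$, one can compute $T'\in\mathcal U(a,b)$ with
> $$\langle T',C\rangle+\frac\gamma2\|T'\|^2\le(1+\varepsilon)P_{k,\gamma},\qquad \|t'_j\|_0\le O(k/\varepsilon)+(2D/\varepsilon)^{O_p(D)}\quad\forall j.$$

## 5 Euclidean OT with sparsity constraints

In this section, $C_{ij}=\|x_i-y_j\|^p$ in $\mathbb R^d$, with $d\ge2$ and $p\in\{1,2\}$. We set
$$\alpha:=\frac p{d-1}.$$

**Sharp rounding.** Proposition 2 gives a slack polynomial in $1/\varepsilon$. A second stage, described in Appendix A.5, reduces it to the optimal power.

> **Proposition 4 (Rounding for Euclidean costs).** Given $T\in\mathcal U(a,b)$, one can compute in polynomial time $T'\in\mathcal U(a,b)$ with $\langle T',C\rangle\le(1+\varepsilon)\langle T,C\rangle$ and $\|t'_j\|_0\le\ell_j(T)+s$ for all $j$. Here
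> $$s=O_d(\varepsilon^{-1/\alpha})\ \text{ if $a$ is uniform},\qquad s=O_d\big(\varepsilon^{-1/\alpha}\log^{2+1/\alpha}(2/\varepsilon)\big)\ \text{ in general.}$$

For $p=2$, the exponent $(d-1)/2$ is the one that governs the approximation of convex bodies by polytopes. The reason is that if no exchange is cheap, every source must stick out of the convex hull of the others.

**Lower bounds.** The following examples have uniform marginals (see Appendix A.6).

> **Proposition 5 (Lower bounds).**
>
> (a) For all integers $\mu,s\ge1$, there is an instance in $\mathbb R^d$ with $\lceil m/n\rceil=\mu$ and $P_{\mu+s}\ge(1+c_ds^{-\alpha})W>0$, where $c_d>0$ depends only on $d$.
>
> (b) For every $m\ge4$, there is an instance in dimension $O(\log m)$ with $n=m+1$, $W>0$, and $P_k\ge\frac12\log_k(m/4)\,W$ for all $k\ge2$.

Part (b) shows that the factor in Proposition 2(b) has the right order. Part (a) matches Proposition 4, which gives our main structural result.

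> **Proposition 6 (Price of sparsity).** Let $s$ exceed a constant depending only on $d$, and set $k=\lceil m/n\rceil+s$. Over all $m,n$ and all instances in $\mathbb R^d$ with uniform marginals and $W>0$,
> $$\sup\frac{P_k}{W}=1+\Theta_d\big(s^{-p/(d-1)}\big).$$
> A $k$-sparse plan attaining the upper bound can be computed in polynomial time.

For the upper bound, apply Proposition 4 to an optimal plan, with $\varepsilon$ a sufficiently large multiple of $s^{-\alpha}$. The resulting plan violates no constraint.

**Duality gap.** In the same setting, suppose $k\le m$. The Cauchy–Schwarz inequality gives $\Psi(t_j)\ge b_j^2/(2k)$, so $S_{k,\gamma}\ge W+\gamma/(2nk)$. Every plan also satisfies $\|T\|^2\le1/m$. The plan of Proposition 6 therefore certifies, for every $\gamma>0$,
$$
S_{k,\gamma}\le P_{k,\gamma}\le\max\Big\{1+O_d(s^{-\alpha}),\ \frac{nk}m\Big\}\,S_{k,\gamma}.
$$
The ratio $nk/m$ is the total capacity per source. It is about $1.15$ in the clustering experiment of Liu et al. As $\gamma\to0$, the ratio $P_{k,\gamma}/S_{k,\gamma}$ tends to $P_k/W$, so Proposition 6 determines the worst limiting duality gap.

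## 6 Conclusion

For Wasserstein costs in fixed dimension, sparsity-constrained OT admits an approximation scheme with exact marginals and constant additive slack. For $p\in\{1,2\}$ and uniform marginals, we determined the order of the worst-case price of sparsity.

Our bounds are sharp relative to the linear program (1). An algorithm based on a stronger relaxation might need less slack. It also remains open whether additive slack suffices for every $\gamma>0$, and which logarithmic factors in Proposition 4 are necessary.

# Appendix

## A Proofs

### A.1 Stars and merges

**Stars.** A *star* is a set of rows together with a column, the *hub*, located at a point $y$. Row $i$ consists of a *hub entry* $f_i$, initially positive, and of *pieces* of total mass $g_i=a_i-f_i$. Each piece lies in some column. We use the following notation:

- $r_i=\rho(x_i,y)$ is the distance to the hub.
- $\nu_i$ is the normalized distribution of the pieces of row $i$ over target locations.
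- $h_i=g_i\,\mathbb E_{z\sim\nu_i}\rho(x_i,z)^p$ is the cost of these pieces.

The cost of row $i$ is $f_ir_i^p+h_i$. The initial cost of the whole star is denoted $K$.

Each row has a *capacity* $w_i\in[f_i,a_i]$. A row is *live* if $0<f_i<w_i$ and we have not explicitly retired it. All other rows are *finished* and never change again. Define
$$
\Phi:=\sum_{i\text{ live}}\frac{f_i}{w_i}+\#\{i\text{ finished}: f_i>0\}.
$$
The number of nonzero hub entries is at most $\Phi$ plus the number of live rows.

**Merges.** Let $u,v$ be distinct live rows, and put $\delta=\min(f_u,w_v-f_v)$. The *merge* $u\to v$ moves hub mass $\delta$ from $u$ to $v$. In exchange, it moves the fraction $\delta/g_v$ of every piece of $v$ to row $u$, within the same column. We say that $u$ *gives* and $v$ *takes*.

A merge preserves all row and column sums and finishes at least one of the two rows. It changes $\Phi$ by $\delta(1/w_v-1/w_u)$. Its *cost*, meaning the change in transport cost, is
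$$
\delta\Big(r_v^p-r_u^p+\mathbb E_{z\sim\nu_v}\big[\rho(x_u,z)^p-\rho(x_v,z)^p\big]\Big).\tag{2}
$$

**Orderly sequences.** A sequence of merges is *orderly* if $w_u\le w_v$ in every merge and no row takes after it has given. Such a sequence has the following properties, where $f_v,g_v,h_v,\nu_v$ refer to its start.

- The potential $\Phi$ does not increase.
- Row $u$ gives at most $w_u$ in total. Row $v$ takes at most $w_v-f_v\le g_v$ in total.
- Whenever $v$ takes, its pieces still have distribution $\nu_v$.
- If each row takes at most $\beta$ times, each piece is cut into at most $\beta+1$ fragments.

By convexity, for $\eta\in(0,1]$ and $A,B\ge0$,
$$
(A+B)^p\le(1+\eta)A^p+O_p(\eta^{1-p})B^p.\tag{3}
$$
Combining (2), (3) and the triangle inequality, the cost of an orderly sequence on a set $I$ of rows is at most
$$
\Big(\text{increase of }\sum_{i\in I}f_ir_i^p\Big)+\eta\sum_{i\in I}h_i+O_p(\eta^{1-p})\sum_{u\to v}\delta\,\rho(x_u,x_v)^p.\tag{4}
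$$

### A.2 Useful lemmas

> **Lemma 1 (Ownership).** Consider a polytope of matrices defined by fixing the row sums, column sums and loads, and by bounding individual entries. At any vertex, each entry strictly between its bounds can be assigned to its row or its column, so that every row owns at most one entry and every column owns at most two.

*Proof.* The coefficient vectors of these entries in the equality constraints are linearly independent. Choose a nonsingular square submatrix involving all of them. A nonzero term of its determinant matches each entry to a distinct constraint in which it appears. There is one constraint per row and there are two per column. Such a matching can be found in polynomial time. ∎

Any set of sources of diameter $\Delta$ can be partitioned into at most $8^D$ sets of diameter at most $\Delta/2$. To do so, greedily choose a maximal subset with pairwise distances greater than $\Delta/4$, and assign each point to its nearest chosen point. The set is covered by $8^D$ balls of radius $\Delta/8$, each of which contains at most one chosen point. We call this operation *halving*.

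For an integer $\beta\ge2$, put $H:=\lceil 3D/\log_2\beta\rceil$.

> **Lemma 2 (Sweeping).** Let $I$ be a set of live rows with total hub mass $F$, whose sources have diameter at most $\Delta$. For every integer $\beta\ge1$, there is an orderly sequence on $I$ in which each row takes at most $\beta$ times and after which at most one row is live. For $\beta\ge2$, it can be chosen so that
> $$\sum_{u\to v}\delta\,\rho(x_u,x_v)^p\le(2H+1)\Delta^pF.$$

*Proof.* Fix an order of $I$ by nondecreasing capacity. While at least two rows are live, number them $1,\dots,N$ in this order and perform the following iteration.

1. Let $q$ be the largest index such that $f_1+\dots+f_i<w_i$ for all $i\le q$. Since row $1$ is live, $q\ge1$.
2. Choose a tree on $\{1,\dots,q\}$ in which each node has at most $\beta$ children, all of smaller index. Merge each of $1,\dots,q-1$, in that order, into its parent.
3. If $q<N$, merge $q\to q+1$.

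By the choice of $q$, every merge in step 2 empties the giver and leaves the taker live. Thus row $q$ collects all the hub mass of rows $1,\dots,q$. By maximality of $q$, step 3 fills row $q+1$ to capacity.

If row $q$ remains live after step 3, it comes first in every later iteration in which it appears, so it never takes again. The sequence is therefore orderly, and each row takes at most $\beta$ times. For $\beta=1$, we use a path in step 2.

For $\beta\ge2$, we have $\beta^H\ge8^D$. Repeated halving thus gives nested partitions of $I$ in which each part has at most $\beta$ subparts, and parts at depth $t$ have diameter at most $2^{-\lfloor t/H\rfloor}\Delta$. We build the tree recursively. Take the row of largest index as the root, split the other rows according to the next partition, and attach the roots of their trees as children.

An edge between depths $t$ and $t+1$ lies inside a part of depth $t$. The sum of $\rho^p$ along any path to the root is therefore at most $2H\Delta^p$. So an iteration contributes at most $(2H+1)\Delta^p$ times the mass collected in row $q$.

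If $q<N$, the collected mass is less than $w_q\le w_{q+1}$, the final hub entry of row $q+1$. If $q=N$, it equals the final hub entry of row $q$. These rows are distinct for distinct iterations, so the collected masses sum to at most $F$. ∎

> **Lemma 3 (Rounding a star).** Let numbers $\bar a_i\in[f_i,a_i]$, a parameter $\eta\in(0,1]$ and an integer $\beta\ge2$ be given. Put $M=8^{D\lceil\log_2(1/\eta)\rceil}$. There are capacities $w_i\le\bar a_i$ such that, after three orderly sequences and some retirements:
>
> 1. the star has cost at most $(1+O_p(\eta H))K$;
> 2. $\Phi\le\sum_if_i/\bar a_i+O_p(1)$, where the sum uses the initial hub entries;
> 3. at most $O_p(M^2)$ rows are live, and all of them have $r_i>0$;
> 4. each original piece has at most $4(\beta+1)$ fragments.

*Proof.* Set $w_i=\min(\bar a_i,K/r_i^p)$, with $w_i=\bar a_i$ when $r_i=0$. Since $\sum_if_ir_i^p\le K$, we have $f_i\le w_i$, and initially $\Phi\le\sum_if_i/\bar a_i+1$.

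**Phase 1: within a scale.** Group the live rows into annuli $2^\sigma\le r_i<2^{\sigma+1}$, for $\sigma\in\mathbb Z$. By repeated halving, split each annulus into at most $M$ cells of diameter at most $4\eta2^\sigma$. The live rows with $r_i=0$ form one more cell. Sweep every cell by Lemma 2 with parameter $\beta$.

Consider a cell with hub mass $F$ and smallest radius $r$. Its diameter is at most $4\eta r$. The first term of (4) is thus $O_p(\eta)Fr^p$, and the last is $O_p(\eta H)Fr^p$. Summing over cells, the phase costs $O_p(\eta H)K$.

Retire the remaining live row with $r_i=0$, if there is one. This adds at most $1$ to $\Phi$. Each annulus now has at most $M$ live rows. Hub mass has stayed in its annulus, so $\sum_if_ir_i^p\le2^pK$. If $K=0$, no live rows remain and we are done.

**Phase 2: across scales.** Say that a live row has *level* $\lambda\in\{0,1,\dots\}$ if
$$2^{-\lambda-1}K<w_ir_i^p\le2^{-\lambda}K.$$
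Retire every row of level $\lambda$ with $f_i\ge(1-4^{-\lambda-1})w_i$. Such a row has $f_ir_i^p\ge2^{-\lambda-2}K$, so there are at most $2^{p+\lambda+2}$ of them. The total increase in $\Phi$ is at most $\sum_\lambda2^{p+\lambda+2}4^{-\lambda-1}=2^{p+1}$.

Put $J_\lambda=2\lambda+4+\lceil\log_2(1/\eta)\rceil$. Divide the remaining rows of level $\lambda$ into at most $M(J_\lambda+1)$ *chains*. Each chain has at most one row per annulus, and its annulus indices are congruent modulo $J_\lambda+1$.

Let $u,v$ be consecutive rows of a chain, with $u$ farther from the hub. Then $r_u\ge2^{J_\lambda}r_v$. Since the two rows have the same level and $v$ was not retired,
$$
w_u\le2^{1-pJ_\lambda}w_v\le\tfrac12\eta^p4^{-\lambda-1}w_v<\tfrac12\eta^p(w_v-f_v).
$$
Merge along each chain from the outside inward. By this inequality, the sequence is orderly. Every merge empties $u$, leaves $v$ live, and has $\delta\le\eta^pg_v$.

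Apply (3) to $\rho(x_u,z)\le r_u+(r_v+\rho(x_v,z))$. Since $r_v\le\eta r_u$, the cost (2) is at most
$$
\eta\delta r_u^p+O_p(\eta^{1-p})\Big(\delta r_v^p+\frac\delta{g_v}h_v\Big)=O_p(\eta)\,(\delta r_u^p+h_v).
$$
Radii at least halve along a chain, so hub mass starting in row $i$ contributes at most $2f_ir_i^p$ to $\sum\delta r_u^p$. The phase therefore multiplies the cost by at most $1+O_p(\eta)$. At most $M(J_\lambda+1)$ rows of level $\lambda$ remain live.

**Phase 3: negligible rows.** Choose $\lambda_0=O_p(\log(2M/\eta))$ such that $\sum_{\lambda\ge\lambda_0}M(J_\lambda+1)2^{-\lambda}\le\eta^p$. The live rows of level at least $\lambda_0$ then satisfy $\sum w_ir_i^p\le\eta^pK$. Sweep them all together by Lemma 2 with parameter $1$.

The first term of (4) is at most $\eta^pK$. Each row gives at most $w_i$ and takes at most $w_i$, so
$$
\sum_{u\to v}\delta\,\rho(x_u,x_v)^p\le2^{p-1}\sum_{u\to v}\delta\,(r_u^p+r_v^p)\le2^p\eta^pK.
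$$
The phase thus costs at most $O_p(\eta)K$ plus $\eta$ times the current cost. Together with the previous phases, this proves claims 1 and 2.

Since $M\ge1/\eta$, the number of live rows is now at most
$$1+\sum_{\lambda<\lambda_0}M(J_\lambda+1)=O_p(M\log^2 2M)=O_p(M^2).$$
Finally, the three phases cut a piece into at most $\beta+1$, $2$ and $2$ fragments, respectively. ∎

Only nonempty cells and chains need to be constructed, and each merge finishes a row. The procedure therefore takes polynomial time.

### A.3 Rounding for metric costs (Proposition 2)

Replace $T$ by a cheapest vertex of the polytope of plans with the same loads, and apply Lemma 1. The star of column $j$ consists of the rows that own an entry in column $j$. These entries are its hub entries, and the other nonzero entries of these rows are its pieces.

Stars have disjoint sets of rows. Every nonzero entry that is not a hub entry is owned by its column, so each column contains at most two such entries.

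Apply Lemma 3 to each star with $\bar a_i=a_i$. The marginals are preserved, the cost is multiplied by at most $1+O_p(\eta H)$, and
$$
\|t'_j\|_0\le\ell_j(T)+O_p(M^2)+8(\beta+1).
$$

For (a), take $\beta=\lceil8^D\rceil$, so that $H=1$, and let $\eta$ be a small multiple of $\varepsilon$ depending on $p$. Then $M=(2/\varepsilon)^{O_p(D)}$.

For (b), take $\eta=1$ and $\beta=\lfloor s/16\rfloor$. Then $M=1$ and $H=O(1+D/\log s)$. ∎

### A.4 Regularized problem (Proposition 3)

We may assume $k\le m$. Let $T^\star$ attain $P_{k,\gamma}$. Since $T^\star$ is $k$-sparse, the Cauchy–Schwarz inequality gives
$$
\sum_j b_j^2/k\le\|T^\star\|^2.\tag{5}
$$

**Relaxation.** Put $\theta=\varepsilon/20$ and $\omega_{ij}=\theta\min(a_i,b_j/k)$. Let $\phi_{ij}$ interpolate $t\mapsto t^2$ linearly between consecutive multiples of $\omega_{ij}$, so that $t^2\le\phi_{ij}(t)\le t^2+\omega_{ij}t$. Minimize
$$\langle T,C\rangle+\frac\gamma2\sum_{i,j}\phi_{ij}(t_{ij})$$
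over plans with all loads at most $k$. Only $O(k/\theta)$ segments of each $\phi_{ij}$ are relevant, so this is a linear program of polynomial size. By (5), its value is at most $(1+\theta)P_{k,\gamma}$.

Confine each entry of an optimal solution to a segment containing it, and fix the loads. The objective is affine on the resulting polytope, so we can pass to an optimal vertex $T$ and apply Lemma 1.

If row $i$ owns entry $(i,j)$, put it in the star of column $j$. Its hub entry $f_i$ is the remainder of $t_{ij}$ modulo $\omega_{ij}$, and we set $\bar a_i=\omega_{ij}$. Let $B$ be $T$ minus all hub entries. The nonzero entries of $B$ serve as pieces.

**Sparsity.** We have $\sum_it_{ij}/\omega_{ij}\le(\ell_j(T)+k)/\theta\le2k/\theta$. Each column of $B$ therefore has at most $2k/\theta+2$ nonzeros.

Apply Lemma 3 with $\beta=2$ and with $\eta$ a small multiple of $\varepsilon/D$. The resulting plan $T'$ satisfies $\langle T',C\rangle\le(1+\varepsilon/2)\langle T,C\rangle$ and
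$$
\|t_j'\|_0\le12(2k/\theta+2)+2k/\theta+(2D/\varepsilon)^{O_p(D)}.
$$

**Regularization.** Write $T'=B'+E'$, where $E'$ holds the final hub entries. Every merge $u\to v$ satisfies
$$g_v\ge a_v/2\ge w_v/(2\theta)\ge w_u/(2\theta).$$
Within one phase, row $u$ gives at most $w_u$, so the coefficients $\delta/g_v$ with which it receives pieces sum to at most $2\theta$.

A phase therefore multiplies the matrix of pieces on the left by a nonnegative matrix with column sums $1$ and row sums at most $1+2\theta$. The squared operator norm of such a matrix is at most $1+2\theta$. Hence $\|B'\|^2\le(1+2\theta)^3\|T\|^2$.

The entries of $E'$ in column $j$ are at most $\theta b_j/k$. By (5),
$$
\|T'\|^2\le\|B'\|^2+2\langle T',E'\rangle\le(1+\varepsilon/2)\|T\|^2+2\theta\|T^\star\|^2.
$$
The objective of $T'$ is thus at most $\big((1+\varepsilon/2)(1+\theta)+2\theta\big)P_{k,\gamma}\le(1+\varepsilon)P_{k,\gamma}$. ∎

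### A.5 Rounding for Euclidean costs (Proposition 4)

Run the procedure of Proposition 2(a) with accuracy $\varepsilon/3$. Each star then has at most $N_1=(2/\varepsilon)^{O(d)}$ live rows, and each piece has $O_d(1)$ fragments.

Fix a star and place its hub at the origin. Raise the capacity of each live row to $w_i=a_i$, which cannot increase $\Phi$. From now on, a merge has $\delta=\min(f_u,g_v)$. We reduce the number of live rows while multiplying the cost by at most $1+\varepsilon/3$.

> **Lemma 4 (Packing).** Let $x_1,\dots,x_N\in\mathbb R^d$ have norm at most $R$, where $N\ge2$, and let $e_1,\dots,e_N$ be unit vectors. There are $u\ne v$ with $\langle x_v-x_u,e_v\rangle\le O_d(RN^{-2/(d-1)})$.

*Proof.* We follow Dudley's projection argument. Scale so that $R=1$, and suppose all these inner products are at least $\tau>0$. Choose $s_v\ge1$ such that $\xi_v=x_v+s_ve_v$ has norm $2$. Using $\|A+B\|^2\ge4\langle A,B\rangle$, we get
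$$
\|\xi_u-\xi_v\|^2\ge4\langle x_u-x_v,\ s_ue_u-s_ve_v\rangle\ge8\tau.
$$
Among $N$ points on the sphere of radius $2$, some two are within distance $O_d(N^{-1/(d-1)})$. Thus $\tau=O_d(N^{-2/(d-1)})$. ∎

> **Lemma 5 (Cheap merges).** There is an integer $n_d\ge2$ such that the following holds for live rows that each have cost at most $\kappa$.
>
> (a) Suppose $N\ge n_d$ such rows have equal masses $a_i$, or have hub entries in a common interval $[\varphi,2\varphi)$. Then some merge among them costs $O_d(\kappa N^{-\alpha})$.
>
> (b) Suppose three such rows satisfy $\Lambda f_u\le f_{u'}\le f_v/\Lambda$, where $\Lambda\ge1$. Then $u\to v$ or $u'\to v$ costs at most $8\kappa\Lambda^{-1/4}$.

*Proof for $p=1$.* The cost (2) is at most $\delta(r_v-r_u+\|x_u-x_v\|)$.

For (a), choose two rows whose directions $e_i=x_i/r_i$ are within $O_d(N^{-1/(d-1)})$ of each other, labeled so that $r_v\le r_u$. Since $\|x_u-x_v\|\le r_u-r_v+r_v\|e_u-e_v\|$, the cost is at most $f_ur_u\|e_u-e_v\|\le\kappa\|e_u-e_v\|$.

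For (b), the merge $u\to v$ costs at most $2f_ur_v\le2\kappa/\Lambda$.

*Proof for $p=2$.* Let $z_i$ be the mean of $\nu_i$. The cost (2) equals $2\delta\langle x_v-x_u,z_v\rangle$. The bound on row costs and Jensen's inequality give
$$
\|x_i\|\le\sqrt{\kappa/f_i},\qquad\|z_i-x_i\|\le\sqrt{\kappa/g_i}.\tag{6}
$$

First consider $N'\ge2$ rows that satisfy, for some $R>0$ and an absolute constant $A$,
$$
\|x_i\|\le R,\qquad f_i\le A\kappa/R^2.\tag{7}
$$
Any merge among them has $\delta\|z_v\|\le f_uR+\sqrt{\kappa f_u}=O(\kappa/R)$. Apply Lemma 4 with $e_v$ the direction of $z_v$, chosen arbitrarily if $z_v=0$. This gives a merge of cost $O_d(\kappa N'^{-\alpha})$.

If all $f_i\in[\varphi,2\varphi)$, then (7) holds with $R=\sqrt{\kappa/\varphi}$ and $A=2$. This proves that case of (a).

Suppose instead that all masses equal $a_0$, and put $R_0=\sqrt{2\kappa/a_0}$. Rows with $\|x_i\|\le20R_0$ satisfy (7) with $R=20R_0$ and $A=800$. We are done if they make up at least half of the rows.

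Each of the other rows has $f_i\le a_0/2$, so (6) gives $\|z_i-x_i\|\le R_0\le\|x_i\|/20$. Divide these rows into $O_d(1)$ cones, within each of which $\langle x_u,x_v\rangle\ge0.95\|x_u\|\|x_v\|$. Take the most populated cone. If it contains rows with $\|x_u\|\ge2\|x_v\|$, then
$$
\langle x_v-x_u,z_v\rangle\le1.05\|x_v\|^2-0.9\|x_u\|\|x_v\|<0,
$$
so the merge $u\to v$ has negative cost. Otherwise, all norms in the cone lie in some interval $[R/2,R]$, and (7) holds with $A=4$. This proves (a).

For (b), let $i\in\{u,u'\}$. By (6), the merge $i\to v$ costs at most
$$
4\delta\sqrt{\frac\kappa{f_i}}\Big(\sqrt{\frac\kappa{f_v}}+\sqrt{\frac\kappa{g_v}}\Big)\le4\kappa\Big(\Lambda^{-1/2}+\min\Big\{\sqrt{\frac{f_i}{g_v}},\sqrt{\frac{g_v}{f_i}}\Big\}\Big).
$$
At least one of $f_u,f_{u'}$ differs from $g_v$ by a factor of $\sqrt\Lambda$ or more. For that row, the minimum is at most $\Lambda^{-1/4}$. ∎

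**Rounds.** We proceed in rounds, each consisting of merges on disjoint pairs of rows. Suppose a round starts with $N$ live rows and star cost $K'$. Put $\kappa=2K'/N$, and call a live row *cheap* if its cost is at most $\kappa$. At least $N/2$ rows are cheap.

When a merge cuts a fragment in two, at least one of the two parts lies in a finished row. Each fragment present before the rounds therefore has at most one descendant in a live row, and gains at most one descendant per round. We will use $O(\log N_1)$ rounds, so fragments contribute $O_d(\log(2/\varepsilon))$ nonzeros to each column.

It remains to bound the cost, the increase in $\Phi$, and the final number of live rows.

**Uniform sources.** All live rows have the same capacity, so merges leave $\Phi$ unchanged. Run rounds while $N>s_0$, where $s_0\ge4n_d$ is chosen below.

Within a round, apply Lemma 5(a) repeatedly as long as at least $N/4$ cheap rows are unused. This finishes at least $N/8$ rows and multiplies the cost by at most $1+O_d(N^{-\alpha})$.

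The values of $N$ at the start of successive rounds decrease geometrically and all exceed $s_0$. The product of the cost factors is therefore $\exp(O_d(s_0^{-\alpha}))$. It is at most $1+\varepsilon/3$ for a suitable $s_0=O_d(\varepsilon^{-1/\alpha})$. This proves the first bound of the proposition.

**Arbitrary sources.** For a sufficiently small constant $c=c(d)>0$, set
$$
L=\lceil60\ln N_1\rceil,\qquad \tau=\frac{c\,\varepsilon}L,\qquad \Lambda=\max(N_1,\tau^{-4}),
$$
$$
L'=1+\lceil\log_2\Lambda\rceil,\qquad n_0=\max(n_d,\lceil\tau^{-1/\alpha}\rceil).
$$
Run rounds while $N\ge100n_0L'$. In each round, sort the cheap rows by $f_i$ and take five consecutive blocks of $\lfloor N/10\rfloor\ge N/11$ rows each.

*Case 1: in both the second and the fourth block, the largest hub entry is at least $\Lambda$ times the smallest.* Form disjoint triples from the first, third and fifth blocks, and apply Lemma 5(b) to each. This gives at least $N/11$ merges, each of cost at most $8\kappa\tau$. Each raises $\Phi$ by at most $\delta/a_v\le1/\Lambda$, so the total increase is at most $1$.

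*Case 2: in one of these two blocks, the ratio is less than $\Lambda$.* Split that block into at most $L'$ classes of the form $f_i\in[\varphi,2\varphi)$. Sort each class by $a_i$ and cut it into consecutive groups of $2n_0$ rows, ignoring the remainder. The groups contain at least $N/11-2n_0L'\ge N/15$ rows in total.

In each group, apply Lemma 5(a) as long as at least $n_0$ rows are unused. This gives between $n_0/2$ and $n_0$ merges per group, and hence at least $N/60$ merges overall. Each costs $O_d(\kappa\tau)$.

A merge raises $\Phi$ by at most $2\varphi$ times the range of $1/a_i$ in its group. The groups are consecutive and $a_i\ge f_i\ge\varphi$, so these ranges sum to at most $1/\varphi$ over a class. The round therefore raises $\Phi$ by at most $2n_0L'$.

In both cases, $N$ falls to at most $59N/60$, and the cost is multiplied by at most $1+O_d(\tau)$. There are thus at most $L$ rounds, with total cost factor at most $1+\varepsilon/3$. The increase in $\Phi$ and the final number of live rows add up to
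$$
O(n_0LL')=O_d\big(\varepsilon^{-1/\alpha}\log^{2+1/\alpha}(2/\varepsilon)\big).\qquad∎
$$

### A.6 Lower bounds (Proposition 5)

Take $N$ unit vectors with pairwise distances at least $\theta$, where $\theta\le1$, and call them the *outer locations*. Put $\mu$ sources at each outer location and $\mu-1$ sources at the origin. Put one target at each outer location and one at the origin. Then $n=N+1$, $m=\mu n-1$ and $\lceil m/n\rceil=\mu$.

Rescale the masses so that each source has mass $1$ and each target has mass $\mu-1/n$. Every outer location has an excess of $1/n$, and the origin has a deficit of $N/n$. Every plan therefore costs at least
$$
\frac Nn+2\,(\text{mass leaving the origin})+\theta^p\,(\text{mass moved between outer locations}).\tag{8}
$$
Sending each excess directly to the origin shows that $W=N/n$. By (8), every optimal plan does this, so its central column has at least $N$ nonzeros.

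**Part (a).** Take $N=2(s+1)$ and $\theta=\Omega_d(N^{-1/(d-1)})$. Consider a $(\mu+s)$-sparse plan.

If the central target does not use some source at the origin, then mass at least $1$ leaves the origin, and the cost is at least $3W$. Otherwise, the central target uses at most $s+1$ outer sources. At least $N/2$ outer locations must then send their excess to other outer locations. By (8), the cost is at least $(1+\theta^p/2)W$.

**Part (b).** Take $\mu=1$, $N=m$ and $\theta=1$. A standard greedy packing of the sphere provides such vectors in dimension $O(\log m)$.

Given a $k$-sparse plan, draw an arc $j\to j'$ between distinct locations whenever a mass $F_{jj'}>0$ moves from $j$ to $j'$. All in-degrees are at most $k$. Every location can reach the origin, since otherwise the locations that cannot would have positive total excess and no outgoing arc.

Let $\pi(j)$ be the number of arcs on a shortest path from $j$ to the origin. At most $2k^t$ outer locations have $\pi(j)\le t$. Taking $t=\lfloor\log_k(N/4)\rfloor$ shows that at least $N/2$ of them have $\pi(j)\ge\log_k(N/4)$.

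Every arc costs at least $1$ per unit of mass and satisfies $\pi(j)-\pi(j')\le1$. The cost is therefore at least
$$
\sum_{j\to j'}F_{jj'}\big(\pi(j)-\pi(j')\big)=\frac1n\sum_j\pi(j)\ge\frac12\log_k(N/4)\,W.\qquad∎
$$

### A.7 Hardness (Proposition 1)

**Feasibility.** This is the standard reduction from 3-Partition. Let $a$ be proportional to the $3n$ given positive integers, let $b$ be uniform, and let $k=3$. A $3$-sparse plan has exactly one nonzero per row and three per column. It exists precisely when the required partition does.

**Approximation.** We use the following theorem of Petrank (1994). There is $\zeta>0$ such that, given a family of triples on $3k$ elements, it is NP-hard to distinguish families with $k$ disjoint triples from families with at most $(1-\zeta)k$ disjoint triples. We may assume $k\ge3$.

Create the following points:

- for each element, a point carrying a source of mass $1$;
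- for each triple, a point carrying a source and a target, both of mass $3$;
- a center, carrying a target of mass $3k$.

Each triple is at distance $1$ from its three elements and from the center. All other distinct points are at distance $2$. This defines a metric. We leave the masses unnormalized.

Suppose there are $k$ disjoint triples. Send each element to its triple, send the sources of these triples to the center, and leave all other mass in place. This plan is $k$-sparse and costs $6k$.

Suppose instead that there are at most $(1-\zeta)k$ disjoint triples, and consider a plan whose central column uses $k'\le(1+\zeta/4)k$ sources. Call an element *covered* if it is one of these sources or belongs to one of them. Choose a maximal disjoint subfamily of the triples used. Each of its members covers three elements, and every other source used covers at most two more. The number of covered elements is thus at most
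$$2k'+(1-\zeta)k\le3k-\zeta k/2.$$

View the plan as a flow between locations, and decompose it into cycles and paths from elements to the center. Every such path has length at least $2$. A path from an uncovered element has length at least $3$ and contains an arc of length $2$. The cost is therefore at least $6k+\zeta k/2$. This proves (a) for any $\delta_0<\zeta/12$.

For (b), give cost $0$ to pairs at distance at most $1$ and cost $1$ to all other pairs. The first case then has $P_k=0$. In the second case, every plan with at most $(1+\delta_0)k$ nonzeros per column has positive cost. ∎
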